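\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1 (#2).}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\bf A Short Proof of the Uniform Gaussian Approximation for the
Quasi-Likelihood Estimator in Nonlinear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the studentized quasi-likelihood estimator in weakly dependent time
series models defined through their conditional mean. Debaly and Zotsa-Ngoufack
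(2026) showed that its projections satisfy a Berry--Esseen bound of order
$\log n/\sqrt n$, uniformly in the direction. Their proof rests on two
substantial theorems for dependent sums, a Berry--Esseen theorem and a
Fuk--Nagaev inequality. We give a short proof that uses neither. First, a
deterministic argument places the statistic between two explicit functions of a
single sample mean. Second, Stein's equation is applied directly to these two
functions, and the error terms are bounded by the inequalities of H\"older and
Efron--Stein. The proof gives the optimal rate $n^{-1/2}$ and needs fewer
moments. The accompanying results on localization, confidence intervals and
tests follow as corollaries.
\end{abstract}

\section{Introduction}

Many autoregressions for count, binary, bounded or heteroskedastic data have a
conditional mean of the form
\begin{equation}\label{eq:model}
  \E[Y_t\mid\mathcal F_{t-1}]
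  =g\Big(\omega+\sum_{i=1}^p\alpha_iY_{t-i}+\gamma^\top X_{t-1}\Big),
\end{equation}
with a known link $g$ and covariates $X_t$. For this class,
\citet[Theorem~2]{DZ} proved that every projection of the studentized
quasi-likelihood estimator is within $O(\log n/\sqrt n)$ of the standard normal
law in Kolmogorov distance. They treat the score by the Berry--Esseen theorem of
\citet{Jirak16}. They then apply the Fuk--Nagaev inequality of \citet{LXW} to
the score, the Hessian, the variance matrix and several envelopes, locate the
estimator by Brouwer's theorem, and remove the remainder by Gaussian
anti-concentration. The logarithm arises because the remainder has to be bounded
outside an event of very small probability.

The rate $n^{-1/2}$ is known in neighbouring problems. \citet{HLP} obtain it for
$M$-estimators of geometrically ergodic Markov chains by a spectral method.
Under the functional dependence measure of \citet{Wu}, it is obtained by
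\citet{Jirak26} for sums, by \citet{CLZ} for studentized sums, and by \citet{JW}
for studentized sums and $U$-statistics. These three papers work with third
moments and polynomially decaying dependence, and their proofs are
correspondingly long. The first two also use Stein's method, together with
dyadic decompositions and randomized concentration inequalities.

Our aim is to show that the theorem of \citet{DZ} has a short proof from first
principles. We obtain the following.

\begin{enumerate}
\item[(i)] \emph{A self-contained proof.} The argument consists of a
deterministic lemma, an inequality derived from Stein's equation, and a moment
computation. No normal approximation theorem is quoted, and the only tail bound
is Chebyshev's inequality. Beyond basic probability, we use only the textbook
bounds on the solution of Stein's equation.

\item[(ii)] \emph{A stronger statement.} The same proof gives the rate $n^{-1/2}$
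under a moment of any order greater than $8$ (Theorem~\ref{th:main}). The
original theorem asks for an order of at least $13.5$.

\item[(iii)] \emph{Consequences for inference.} The logarithm also disappears
from the errors of confidence intervals and tests
(Corollary~\ref{cor:inference}), and the localization theorem of \citet{DZ}
holds with exceptional probability $O(1/n)$ (Corollary~\ref{cor:local}).
\end{enumerate}

The devices we use from Stein's method are not new, although we prove what we
need. Normal approximation by resampling one coordinate at a time is due to
\citet{Chatterjee08}, and was developed for the Kolmogorov distance by
\citet{LP} and \citet{SZ25}. The covariance identity we start from is of
Clark--Ocone type \citep[Theorem~3.6]{DH}; see \citet{Dobler} for its use with
Stein's method. The key step, which combines monotonicity with exchangeability,
is that of \citet{SZ19}. \citet[Section~4.1]{Zhang} extended it to antisymmetric
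weights and to statistics with a remainder, and Lemma~\ref{lem:stein} is a
variant of these bounds. Measuring a remainder by its response to one coordinate
follows \citet{CS}, and bounding variances by second differences is the
principle of second-order Poincar\'e inequalities \citep{Chatterjee09}. For
independent data, \citet{PM} handle smooth functions of means through a
quadratic bound on the remainder. From \citet{DZ} we keep the concavity argument
for uniqueness and the use of H\"older's inequality for products. Our
contribution is the observation that, applied to the innovations of the process,
these devices handle the serial dependence, the nonlinearity and the
studentization in one step.

Section~2 fixes the notation. Section~3 states the assumptions, the lemmas and
the results, and Section~4 comments on their scope. All proofs are in the
supplementary material that follows.

\section{Model and estimator}

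Let $(Y_t,X_t)_{t\in\Z}$ satisfy \eqref{eq:model}, where
$\mathcal F_t=\sigma(Y_s,X_s:s\le t)$. Write
$\theta_0=(\omega,\alpha_1,\dots,\alpha_p,\gamma^\top)^\top\in\R^d$ for the true
parameter, and set
\[
  Z_{t-1}=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top,
  \qquad e_t(\theta)=Y_t-g(\theta^\top Z_{t-1}).
\]
The score and the two matrices used for studentization are
\begin{gather*}
  S_n(\theta)=\frac1n\sum_{t=1}^ne_t(\theta)Z_{t-1},\qquad
  A_n(\theta)=\frac1n\sum_{t=1}^ng'(\theta^\top Z_{t-1})Z_{t-1}Z_{t-1}^\top,\\
  L_n(\theta)=\frac1n\sum_{t=1}^ne_t(\theta)^2Z_{t-1}Z_{t-1}^\top .
\end{gather*}
We omit the argument when it is $\theta_0$, and put $A_0=\E A_n$ and
$L_0=\E L_n$. The quasi-likelihood estimator $\wh\theta_n$ solves
$S_n(\theta)=0$. With $\wh A_n=A_n(\wh\theta_n)$ and $\wh L_n=L_n(\wh\theta_n)$,
the statistic of interest is
\[
  \wh H_n=\sqrt n\,\wh L_n^{-1/2}\wh A_n(\wh\theta_n-\theta_0).
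\]
If there is no unique root, or if a matrix to be inverted is singular, our
statistics may be defined in any measurable way.

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, and
$\|U\|_s=(\E\|U\|^s)^{1/s}$. Constants, including those implied by $\lesssim$,
may depend on the process, on $g$ and on $\theta_0$. They never depend on $n$,
on time indices, or on the direction $u$ and level $x$ below.

\section{Large sample properties}

Let $\varepsilon=(\varepsilon_j)_{j\in\Z}$ be an i.i.d.\ sequence and
$(\varepsilon_j')_{j\in\Z}$ an independent copy. If $F$ is a function of
$\varepsilon$, let $F^{(j)}$ be its value when $\varepsilon_j$ is replaced by
$\varepsilon_j'$. Put
\[
  D_jF=F-F^{(j)},\qquad
  \E_j=\E\big[\;\cdot\mid(\varepsilon_i,\varepsilon_i')_{i\le j}\big].
\]

\begin{assumption}[Moments and dependence]\label{ass:dep}
The vector $(Y_t,X_t)$ is a fixed measurable function of
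$(\varepsilon_t,\varepsilon_{t-1},\dots)$. For some $m>8$ and $\rho_0\in(0,1)$,
\[
  \|Y_0\|_m+\|X_0\|_m<\infty,\qquad
  \|D_0Y_t\|_1+\|D_0X_t\|_1\lesssim\rho_0^{\,t}\quad(t\ge0).
\]
\end{assumption}

\begin{assumption}[Link]\label{ass:link}
The function $g$ is differentiable, $g'>0$, and both $g$ and $g'$ are Lipschitz.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
We have $\P(u^\top Z_0=0)<1$ for every $u\ne0$, and
$\E[e_1^2\mid\mathcal F_0]>0$ almost surely.
\end{assumption}

These conditions follow from those of \citet{DZ}. The last two restate their
Assumptions~3.2--3.4. Their Assumption~3.1 requires, for some $q\ge3$ and
$0<\delta\le2q$, geometric decay of the same differences in $L^{q+\delta}$ and
moments of order $2q(q+\delta)/\delta\ge3q\ge9$, so it implies ours. Their
Assumption~3.5, which raises the order to $3q(q+\delta)/\delta$, is not needed.

We first collect everything that has to be controlled in one centred sample
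mean. Let $V_t=(Y_t,Z_{t-1}^\top)^\top$, so that $\|V_t\|\ge1$, and define
\[
  K_n=\frac1n\sum_{t=1}^n\|V_t\|^4,\qquad
  M_n=\big(S_n,\ A_n-A_0,\ L_n-L_0,\ K_n-\E K_n\big).
\]

\begin{lem}\label{lem:det}
Under Assumptions~\ref{ass:dep}--\ref{ass:nondeg}, there are constants
$c,\lambda,\Lambda>0$ such that, whenever $\|M_n\|\le c$, the equation
$S_n(\theta)=0$ has a unique root and
\[
  \wh\theta_n-\theta_0=\bar A_n^{-1}S_n,\qquad
  \|\wh L_n-L_0\|+\|\wh A_n-A_0\|+\|\bar A_n-A_0\|\lesssim\|M_n\|
\]
for a symmetric matrix $\bar A_n$. Moreover, the eigenvalues of
$L_0,A_0,\wh L_n,\wh A_n,\bar A_n$ then lie in $[\lambda,\Lambda]$.
\end{lem}

For a unit vector $u$, this will place $u^\top\wh H_n$ between
$W_n-\kappa R_n$ and $W_n+\kappa R_n$, where $\kappa$ is a constant and
\[
  W_n=\sqrt n\,u^\top L_0^{-1/2}S_n,\qquad R_n=\sqrt n\,\|S_n\|\,\|M_n\|.
\]
We do not estimate the tail of $R_n$. Instead, the next lemma shows that
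$W_n\pm\kappa R_n$ are themselves nearly normal.

\begin{lem}\label{lem:stein}
Let $W$ and $R$ be real functions of $\varepsilon$ with $\E W=0$, $\E W^2=1$ and
$\sum_j\|D_jW\|_4^2<\infty$. Set
\[
  B_j=\E_jD_jW,\qquad \Gamma=\sum_{j\in\Z}B_jD_jW,\qquad
  \Gamma^*=\sum_{j\in\Z}|B_j|D_jW .
\]
Then, with $\Phi$ the standard normal distribution function,
\[
  \sup_{x\in\R}|\P(W+R\le x)-\Phi(x)|
  \le\tfrac12\sqrt{\Var\Gamma}+2\sqrt{\Var\Gamma^*}
     +\E|R|+\tfrac52\sum_{j\in\Z}\E|B_jD_jR| .
\]
\end{lem}

It remains to evaluate the right-hand side.

\begin{lem}\label{lem:moments}
Under Assumptions~\ref{ass:dep}--\ref{ass:nondeg}, $\E\|M_n\|^2\lesssim1/n$. For
every unit vector $u$, the variable $W=W_n$ satisfies the conditions of
Lemma~\ref{lem:stein}, and
\[
  \Var\Gamma+\Var\Gamma^*\lesssim\frac1n,\qquad
  \E R_n+\sum_{j\in\Z}\E|B_jD_jR_n|\lesssim\frac1{\sqrt n}.
\]
\end{lem}

The three lemmas give the main result, which contains Theorem~2 of \citet{DZ}.

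\begin{theo}\label{th:main}
Under Assumptions~\ref{ass:dep}--\ref{ass:nondeg}, there is $C<\infty$ such
that, for all $n\ge1$,
\[
  \sup_{\|u\|=1}\ \sup_{x\in\R}
  \Big|\P\big(u^\top\sqrt n\,\wh L_n^{-1/2}\wh A_n(\wh\theta_n-\theta_0)\le x\big)
  -\Phi(x)\Big|\le\frac C{\sqrt n}.
\]
\end{theo}

The rate cannot be improved in general. In the intercept-only model with
$g(y)=y$ and independent symmetric signs $Y_t$, the statistic vanishes when
$\sum_{t=1}^nY_t=0$. For even $n$ this is an atom of mass of order $n^{-1/2}$.

The proof applies equally to the usual $t$-ratios. Write
$\wh s_{n,i}^{\,2}=(\wh A_n^{-1}\wh L_n\wh A_n^{-1})_{ii}$ and
$z_\beta=\Phi^{-1}(\beta)$.

\begin{cor}\label{cor:inference}
Under Assumptions~\ref{ass:dep}--\ref{ass:nondeg}, for $i=1,\dots,d$,
\[
  \sup_{x\in\R}\Big|\P\big(\sqrt n(\wh\theta_{n,i}-\theta_{0,i})/\wh s_{n,i}\le x\big)
  -\Phi(x)\Big|\lesssim n^{-1/2}.
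\]
Hence the interval $\wh\theta_{n,i}\pm z_{1-\alpha/2}\,\wh s_{n,i}/\sqrt n$ and
its one-sided analogues have coverage $1-\alpha+O(n^{-1/2})$. If
$\theta_{0,i}=0$ for all $i$ in a nonempty set $J$, then
\[
  \P\Big(\max_{i\in J}\sqrt n\,|\wh\theta_{n,i}|/\wh s_{n,i}
  >z_{1-\alpha/(2|J|)}\Big)\le\alpha+O(n^{-1/2}).
\]
\end{cor}

Localization at radius $\sqrt{\log n/n}$, which is Theorem~1 of \citet{DZ},
plays no part in our proof. For completeness we recover it from the lemmas and
an exponential inequality for martingales.

\begin{cor}\label{cor:local}
Under Assumptions~\ref{ass:dep}--\ref{ass:nondeg}, there is $a>0$ such that,
with probability $1-O(1/n)$, the root $\wh\theta_n$ exists, is unique, and
satisfies $\|\wh\theta_n-\theta_0\|\le a\sqrt{\log n/n}$.
\end{cor}

\section{Concluding remarks}

The estimator enters the proof only through Lemma~\ref{lem:det}. The argument
therefore covers any statistic that differs from $W_n$ by at most a constant
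times $R_n$ when $\|M_n\|$ is small. The exponent $8$ comes from taking the
variance of $M_n$, whose summands have degree four in the data, and we do not
claim that it is optimal. As in \citet{DZ}, the dimension is fixed and the
dependence decays geometrically. We do not recover the theorems for sums under
third moments and polynomial decay that were cited in the introduction.

\section*{Supplementary material: proofs}

\paragraph*{Proof of Theorem~\ref{th:main}}
Fix a unit vector $u$ and let $\mathcal E_n=\{\|M_n\|\le c\}$.

\step{1}{two-sided bound}
On $\mathcal E_n$, Lemma~\ref{lem:det} gives
\[
  \wh H_n=\varphi(\wh L_n,\wh A_n,\bar A_n)\,\sqrt n\,S_n,\qquad
  \varphi(L,A,\bar A)=L^{-1/2}A\bar A^{-1}.
\]
The map $\varphi$ is smooth on triples of positive definite matrices. It is
therefore Lipschitz on the compact convex set of symmetric triples with
eigenvalues in $[\lambda,\Lambda]$. Since $\varphi(L_0,A_0,A_0)=L_0^{-1/2}$,
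Lemma~\ref{lem:det} yields a constant $\kappa$ such that
\begin{equation}\label{eq:squeeze}
  |u^\top\wh H_n-W_n|\le\kappa R_n\qquad\text{on }\mathcal E_n .
\end{equation}

\step{2}{conclusion}
By \eqref{eq:squeeze}, for every $x$,
\[
  \P(W_n+\kappa R_n\le x)-\P(\mathcal E_n^c)
  \le\P(u^\top\wh H_n\le x)
  \le\P(W_n-\kappa R_n\le x)+\P(\mathcal E_n^c).
\]
Lemma~\ref{lem:moments} and Chebyshev's inequality give
$\P(\mathcal E_n^c)\lesssim1/n$. Lemma~\ref{lem:stein} with $R=\pm\kappa R_n$,
together with Lemma~\ref{lem:moments}, gives
$|\P(W_n\pm\kappa R_n\le x)-\Phi(x)|\lesssim n^{-1/2}$.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:det}}
For $u\ne0$, Assumptions~\ref{ass:link} and \ref{ass:nondeg} give
\[
  u^\top A_0u=\E\big[g'(\theta_0^\top Z_0)(u^\top Z_0)^2\big]>0,\qquad
  u^\top L_0u=\E\big[\E[e_1^2\mid\mathcal F_0]\,(u^\top Z_0)^2\big]>0 .
\]
Choose $\lambda>0$ with $A_0,L_0\succeq2\lambda I$, and let
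$\Lambda=\lambda+\|A_0\|+\|L_0\|$.

\step{1}{the matrices near $\theta_0$}
Suppose $\|h\|\le1$ and $\|M_n\|\le1$. As $\theta$ moves from $\theta_0$ to
$\theta_0+h$, both $e_t(\theta)$ and $g'(\theta^\top Z_{t-1})$ change by
$\lesssim\|h\|\|V_t\|$, while $|e_t(\theta)|\lesssim\|V_t\|$. Hence
$A_n(\theta)$ and $L_n(\theta)$ change by $\lesssim K_n\|h\|$. Since
$K_n\le\E\|V_0\|^4+1$, there is a constant $C_1>0$ with
\begin{equation}\label{eq:local}
  \|A_n(\theta_0+h)-A_0\|+\|L_n(\theta_0+h)-L_0\|\le C_1\big(\|M_n\|+\|h\|\big).
\end{equation}
Put $b=\min\{1,\lambda/(2C_1)\}$ and $c=\min\{b,\lambda b/2\}$, and assume from
now on that $\|M_n\|\le c$. For $\|h\|\le b$ the right-hand side of
\eqref{eq:local} is at most $\lambda$. Thus $A_n(\theta_0+h)$,
$L_n(\theta_0+h)$ and $\bar A(h)=\int_0^1A_n(\theta_0+sh)\,ds$ have their
eigenvalues in $[\lambda,\Lambda]$.

\step{2}{the root}
The function
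\[
  \ell_n(\theta)=\frac1n\sum_{t=1}^n\int_0^{\theta^\top Z_{t-1}}\big(Y_t-g(s)\big)\,ds
\]
has gradient $S_n(\theta)$ and Hessian $-A_n(\theta)$. In particular,
\begin{equation}\label{eq:taylor}
  S_n(\theta_0+h)=S_n-\bar A(h)h .
\end{equation}
For $\|h\|=b$ this gives $h^\top S_n(\theta_0+h)\le cb-\lambda b^2<0$. The
maximum of $\ell_n(\theta_0+h)$ over $\|h\|\le b$ is therefore attained at an
interior point $\wh h$, and $\theta_0+\wh h$ is a root. Since $A_n\succ0$, the
vectors $Z_0,\dots,Z_{n-1}$ span $\R^d$. As $g'>0$, it follows that
$A_n(\theta)\succ0$ for every $\theta$. So $\ell_n$ is strictly concave and has
no other critical point.

Set $\bar A_n=\bar A(\wh h)$. By \eqref{eq:taylor}, $\wh h=\bar A_n^{-1}S_n$, so
$\|\wh h\|\le\|M_n\|/\lambda$. The bounds on the three matrices now follow from
\eqref{eq:local} at $h=s\wh h$, $0\le s\le1$.
\hfill$\square$

\bigskip
The proofs of Lemmas~\ref{lem:stein} and \ref{lem:moments} use the following
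known identity. Its second assertion is the inequality of \citet{ES}.

\begin{lem}\label{lem:cov}
For square-integrable real functions $F,G$ of an i.i.d.\ sequence $\varepsilon$,
\begin{align}
  \Cov(F,G)&=\frac12\sum_{j\in\Z}\E\big[(\E_jD_jF)\,D_jG\big],\label{eq:cov}\\
  \Var F&\le\frac12\sum_{j\in\Z}\|D_jF\|_2^2 .\label{eq:ES}
\end{align}
\end{lem}

\paragraph*{Proof of Lemma~\ref{lem:cov}}
Given $(\varepsilon_i,\varepsilon_i')_{i<j}$, the pairs $(\E_jF,\E_jG)$ and
$(\E_jF^{(j)},\E_jG^{(j)})$ are independent and identically distributed, with
mean $(\E_{j-1}F,\E_{j-1}G)$. Hence
\[
  \E\big[(\E_jD_jF)\,D_jG\big]=\E\big[(\E_jD_jF)(\E_jD_jG)\big]
  =2\,\E\big[(\E_jF-\E_{j-1}F)(\E_jG-\E_{j-1}G)\big].
\]
By martingale convergence and the zero--one law,
$F-\E F=\sum_j(\E_jF-\E_{j-1}F)$ in $L^2$, and likewise for $G$. Increments with
different indices are orthogonal, which proves \eqref{eq:cov}. For
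\eqref{eq:ES}, take $G=F$ and use $\|\E_jD_jF\|_2\le\|D_jF\|_2$.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:stein}}
Put $T=W+R$. We may assume that the right-hand side is finite. Then
$\sum_j\E|B_jD_jT|<\infty$, which justifies the exchanges of sums and
expectations below.

\step{1}{Stein's equation}
Fix $x$. By \citet[Lemmas~2.2 and 2.3]{CGS}, there is an absolutely continuous
function $f$ with a version $f'$ of its derivative such that
\[
  f'(y)-yf(y)=\mathbf 1\{y\le x\}-\Phi(x)\qquad\text{for all }y\in\R,
\]
the functions $f(y)$, $f'(y)$ and $yf(y)$ are bounded by $1$ in absolute value,
and $yf(y)$ is nondecreasing. Let $\chi(y)=yf(y)-\mathbf 1\{y\le x\}$. This is a
sum of two nondecreasing functions, and $|\chi|\le2$. Up to a constant, $f'$ is
the difference of the same two functions. Therefore
$|f'(s)-f'(y)|\le|\chi(y)-\chi(z)|$ for $s$ between $y$ and $z$. Integrating
over $s$ gives
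\begin{equation}\label{eq:mono}
  |f(y)-f(z)-(y-z)f'(y)|\le(y-z)\big(\chi(y)-\chi(z)\big).
\end{equation}

\step{2}{exchanging $\varepsilon_j$ and $\varepsilon_j'$}
By \eqref{eq:cov}, $\E[Wf(T)]=\frac12\sum_j\E[B_j(f(T)-f(T^{(j)}))]$. Exchanging
$\varepsilon_j$ and $\varepsilon_j'$ preserves the joint law, swaps $T$ and
$T^{(j)}$, and changes the signs of $B_j$, $D_jW$ and $D_jT$. Thus
$\E[|B_j|D_jT\,\chi(T^{(j)})]=-\E[|B_j|D_jT\,\chi(T)]$. With \eqref{eq:mono},
\begin{align*}
  \Big|\E[Wf(T)]-\frac12\E\Big[f'(T)\sum_jB_jD_jT\Big]\Big|
  &\le\frac12\sum_j\E\Big[|B_j|D_jT\,\big(\chi(T)-\chi(T^{(j)})\big)\Big]\\
  &=\E\Big[\chi(T)\sum_j|B_j|D_jT\Big].
\end{align*}

\step{3}{conclusion}
Stein's equation gives $\P(T\le x)-\Phi(x)=\E f'(T)-\E[Wf(T)]-\E[Rf(T)]$. By
Step~2,
\[
  |\P(T\le x)-\Phi(x)|
  \le\E\Big|1-\frac12\sum_jB_jD_jT\Big|+2\,\E\Big|\sum_j|B_j|D_jT\Big|+\E|R| .
\]
Substitute $D_jT=D_jW+D_jR$. We have $\E\Gamma=2$ by \eqref{eq:cov}, and
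$\E\Gamma^*=0$ by the exchange in Step~2. So
$\E|1-\Gamma/2|\le\frac12\sqrt{\Var\Gamma}$ and
$\E|\Gamma^*|\le\sqrt{\Var\Gamma^*}$, and the lemma follows.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:moments}}
Write $W=W_n$, $S_n=n^{-1}\sum_{t=1}^n\psi_t$ and
$M_n=n^{-1}\sum_{t=1}^n(\xi_t-\E\xi_t)$, where
\[
  \psi_t=e_tZ_{t-1},\qquad
  \xi_t=\big(\psi_t,\ g'(\theta_0^\top Z_{t-1})Z_{t-1}Z_{t-1}^\top,\
  \psi_t\psi_t^\top,\ \|V_t\|^4\big).
\]
By \eqref{eq:model}, the $\psi_t$ are martingale differences for
$(\mathcal F_t)$, with covariance matrix $L_0$. Hence $\E W=0$ and $\E W^2=1$.

\step{1}{one summand}
Assumption~\ref{ass:dep} gives $\|D_jV_t\|_1\lesssim\rho_0^{|t-j|}$ and
$\|D_jV_t\|_m\le2\|V_0\|_m$. Since $1<8<m$, H\"older's interpolation inequality
yields $\rho\in(0,1)$ such that $\|D_jV_t\|_8\lesssim\rho^{2|t-j|}$.

The quantities $e_t$, $g'(\theta_0^\top Z_{t-1})$, $\|V_t\|$ and the entries of
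$Z_{t-1}$ are Lipschitz functions of $V_t$, each $\lesssim\|V_t\|$ in absolute
value. Every entry of $\psi_t$ is a product of two of them, and every entry of
$\xi_t$ is a product of at most four. So $\psi_t\in L^4$, $\xi_t\in L^2$, and
\[
  \|D_j\psi_t\|\lesssim\big(\|V_t\|+\|V_t^{(j)}\|\big)\|D_jV_t\|,\qquad
  \|D_j\xi_t\|\lesssim\big(\|V_t\|+\|V_t^{(j)}\|\big)^3\|D_jV_t\| .
\]
H\"older's inequality, with every factor in $L^8$, gives
\begin{equation}\label{eq:one}
  \|D_j\psi_t\|_4+\|D_j\xi_t\|_2\lesssim\rho^{2|t-j|}.
\end{equation}

\step{2}{the means}
Let $w_j=\sum_{t=1}^n\rho^{|t-j|}$ for $j\in\Z$. Then $w_j\lesssim1$ and
$\sum_jw_j^2\lesssim\sum_jw_j\lesssim n$. Summing \eqref{eq:one} over $t$,
\begin{equation}\label{eq:first}
  \|D_jS_n\|_4+\|D_jM_n\|_2\lesssim\frac{w_j}n,\qquad
  \|B_j\|_4\le\|D_jW\|_4\lesssim\frac{w_j}{\sqrt n}.
\end{equation}
In particular $\sum_j\|D_jW\|_4^2<\infty$. Applying \eqref{eq:ES} to each entry
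of $M_n$ gives $\|M_n\|_2^2\lesssim1/n$. Applying it to $F=\|S_n\|^2$, for which
$\|D_jF\|_2\le2\|S_n\|_4\|D_jS_n\|_4$, gives
\[
  \|S_n\|_4^4\le\|S_n\|_2^4+2\|S_n\|_4^2\sum_j\|D_jS_n\|_4^2
  \lesssim\frac1n\,\|S_n\|_4^2 .
\]
Here we used $\|S_n\|_2^4\le\|M_n\|_2^2\|S_n\|_4^2$. Thus
$\|S_n\|_4\lesssim n^{-1/2}$.

\step{3}{the remainder}
First, $\E R_n\le\sqrt n\,\|M_n\|_2^2\lesssim n^{-1/2}$. Next,
\[
  |D_jR_n|\le\sqrt n\,\big(\|D_jS_n\|\,\|M_n\|+\|S_n^{(j)}\|\,\|D_jM_n\|\big).
\]
By H\"older's inequality with exponents $4,4,2$ and Step~2,
\[
  \sum_j\E|B_jD_jR_n|
  \lesssim\sum_j\frac{w_j}{\sqrt n}\cdot\sqrt n\cdot\frac{w_j}n\cdot\frac1{\sqrt n}
  \lesssim\frac1{\sqrt n}.
\]

\step{4}{the two variances}
By \eqref{eq:first}, the series $\Gamma$ and $\Gamma^*$ converge absolutely in
$L^2$. They are functions of the i.i.d.\ pairs $(\varepsilon_k,\varepsilon_k')$,
and we apply \eqref{eq:ES} to that sequence. Let $\nabla_k$ be the corresponding
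difference operator, in which the $k$th pair is replaced by a new independent
copy.

The triangle inequality bounds a second difference in two ways:
\[
  \|\nabla_kD_j\psi_t\|_4\le2\|D_j\psi_t\|_4,\qquad
  \|\nabla_kD_j\psi_t\|_4\le\|\nabla_k\psi_t\|_4+\|\nabla_k\psi_t^{(j)}\|_4
  =2\|D_k\psi_t\|_4 .
\]
The equality holds for all $j$ and $k$, including $j=k$. Indeed, $\psi_t$ and
$\psi_t^{(j)}$ are the same function evaluated at two i.i.d.\ sequences, and
$\nabla_k$ resamples the $k$th term of each. Taking the geometric mean of the
two bounds and using \eqref{eq:one}, we get
$\|\nabla_kD_j\psi_t\|_4\lesssim\rho^{|t-j|}\rho^{|t-k|}$. Summing over $j$ and
$t$,
\begin{equation}\label{eq:second}
  \sum_j\|\nabla_kD_jW\|_4\lesssim\frac{w_k}{\sqrt n}.
\end{equation}
For $k>j$ we have $\nabla_kB_j=0$. For $k\le j$, the variable $\nabla_kB_j$ is
obtained from $\nabla_kD_jW$ by integrating out the pairs with index greater
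than $j$. In both cases
\[
  \big\|\nabla_k|B_j|\big\|_4\le\|\nabla_kB_j\|_4\le\|\nabla_kD_jW\|_4 .
\]
Now apply $\|\nabla_k(FG)\|_2\le\|\nabla_kF\|_4\|G\|_4+\|F\|_4\|\nabla_kG\|_4$
to each term of $\Gamma$ and $\Gamma^*$. By \eqref{eq:first} and
\eqref{eq:second},
\[
  \|\nabla_k\Gamma\|_2+\|\nabla_k\Gamma^*\|_2
  \le4\sum_j\|D_jW\|_4\,\|\nabla_kD_jW\|_4\lesssim\frac{w_k}n .
\]
Finally, \eqref{eq:ES} gives
$\Var\Gamma+\Var\Gamma^*\lesssim n^{-2}\sum_kw_k^2\lesssim1/n$.
\hfill$\square$

\bigskip
This completes the proof of Theorem~\ref{th:main}. We turn to the corollaries.

\paragraph*{Proof of Corollary~\ref{cor:inference}}
Let $v_i$ be the $i$th coordinate vector. On $\mathcal E_n$, the $t$-ratio
equals $\varphi_i(\wh L_n,\wh A_n,\bar A_n)\sqrt n\,S_n$, where
\[
  \varphi_i(L,A,\bar A)=\frac{v_i^\top\bar A^{-1}}{\|L^{1/2}A^{-1}v_i\|}.
\]
This map is smooth on positive definite triples, and
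$\varphi_i(L_0,A_0,A_0)=u^\top L_0^{-1/2}$ for the unit vector $u$ in the
direction of $L_0^{1/2}A_0^{-1}v_i$. So \eqref{eq:squeeze} holds with the
$t$-ratio in place of $u^\top\wh H_n$, and Step~2 of the proof of
Theorem~\ref{th:main} applies unchanged. The statements on intervals and tests
follow by evaluating at the normal quantiles and taking a union bound over $J$.
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:local}}
Let $U_1,\dots,U_n$ be square-integrable real martingale differences, and put
$Q=\sum_t(U_t^2+\E[U_t^2\mid\mathcal F_{t-1}])$. By \citet[Theorem~2.1]{BT},
\[
  \P\Big(\Big|\sum_{t=1}^nU_t\Big|\ge x,\ Q\le y\Big)\le2e^{-x^2/(2y)}
  \qquad(x,y>0).
\]
Take for $U_t$ the $i$th entry of $\psi_t$. Then $Q/n-2(L_n)_{ii}$ is an average
of martingale differences with bounded second moments. By
Lemma~\ref{lem:moments}, $Q/n$ therefore has mean $2(L_0)_{ii}$ and variance
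$O(1/n)$. For $y=3n(L_0)_{ii}$ this gives $\P(Q>y)\lesssim1/n$. Choose
$x=\sqrt{2y\log n}$ and take a union bound over $i$. With probability
$1-O(1/n)$, we obtain $\|S_n\|^2\le6\operatorname{tr}(L_0)\log n/n$. On
$\mathcal E_n$, which also has probability $1-O(1/n)$, Lemma~\ref{lem:det} gives
a unique root with $\|\wh\theta_n-\theta_0\|\le\|S_n\|/\lambda$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{BT}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized
martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.

\bibitem[Cai et~al.(2026)]{CLZ}
Cai, Z.-J., Lu, C. and Zhang, Z.-S. (2026). Sharp Berry--Esseen bounds for
weakly dependent sums under Bartlett studentization. arXiv:2612.05957.

\bibitem[Chatterjee(2008)]{Chatterjee08}
Chatterjee, S. (2008). A new method of normal approximation.
\emph{Ann. Probab.} 36, 1584--1610.

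\bibitem[Chatterjee(2009)]{Chatterjee09}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e
inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

\bibitem[Chen et~al.(2011)]{CGS}
Chen, L.~H.~Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation
by Stein's Method}. Springer.

\bibitem[Chen and Shao(2007)]{CS}
Chen, L.~H.~Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear
statistics using a concentration inequality approach. \emph{Bernoulli} 13,
581--599.

\bibitem[Debaly and Zotsa-Ngoufack(2026)]{DZ}
Debaly, Z.~M. and Zotsa-Ngoufack, A.~B. (2026). Uniform Gaussian approximation
for the quasi-likelihood estimator for a weakly dependent nonlinear time series
models. arXiv:2609.04613.

\bibitem[Decreusefond and Halconruy(2019)]{DH}
Decreusefond, L. and Halconruy, H. (2019). Malliavin and Dirichlet structures
for independent random variables. \emph{Stochastic Process. Appl.} 129,
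2611--2653.

\bibitem[D\"obler(2024)]{Dobler}
D\"obler, C. (2024). New bounds for normal approximation on product spaces with
applications to monochromatic edges, random sums and an infinite de Jong CLT.
arXiv:2403.14334.

\bibitem[Efron and Stein(1981)]{ES}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586--596.

\bibitem[Herv\'e et~al.(2012)]{HLP}
Herv\'e, L., Ledoux, J. and Patilea, V. (2012). A uniform Berry--Esseen theorem
on $M$-estimators for geometrically ergodic Markov chains. \emph{Bernoulli} 18,
703--734.

\bibitem[Jirak(2016)]{Jirak16}
Jirak, M. (2016). Berry--Esseen theorems under weak dependence.
\emph{Ann. Probab.} 44, 2024--2063.

\bibitem[Jirak(2026)]{Jirak26}
Jirak, M. (2026). Optimal nonuniform Berry--Esseen bound with sharp weak
dependence. arXiv:2612.00524.

\bibitem[Jirak and Wu(2026)]{JW}
Jirak, M. and Wu, W.~B. (2026). Uniform and nonuniform Berry--Esseen bounds for
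Studentized sums and $U$-statistics under weak dependence. arXiv:2612.09246.

\bibitem[Lachi\`eze-Rey and Peccati(2017)]{LP}
Lachi\`eze-Rey, R. and Peccati, G. (2017). New Berry--Esseen bounds for
functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27,
1992--2031.

\bibitem[Liu et~al.(2013)]{LXW}
Liu, W., Xiao, H. and Wu, W.~B. (2013). Probability and moment inequalities
under dependence. \emph{Statist. Sinica} 23, 1257--1272.

\bibitem[Pinelis and Molzon(2016)]{PM}
Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of
convergence to normality in the multivariate delta method.
\emph{Electron. J. Stat.} 10, 1001--1063.

\bibitem[Shao and Zhang(2019)]{SZ19}
Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and
nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.}
47, 61--108.

\bibitem[Shao and Zhang(2025)]{SZ25}
Shao, Q.-M. and Zhang, Z.-S. (2025). Berry--Esseen bounds for functionals of
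independent random variables. \emph{Stochastic Process. Appl.}

\bibitem[Wu(2005)]{Wu}
Wu, W.~B. (2005). Nonlinear system theory: another look at dependence.
\emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\bibitem[Zhang(2021)]{Zhang}
Zhang, Z.-S. (2021). Berry--Esseen bounds for generalized $U$ statistics.
arXiv:2104.03479.

\end{thebibliography}
\end{document}
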